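\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\bm 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tE}{\widetilde{\mathcal E}}
\newcommand{\tu}{\widetilde u}
\newcommand{\V}{\mathcal V}
\newcommand{\DHi}{\Delta_{\mathrm{HU}}^{\mathrm{ind}}}
\newcommand{\DTi}{\Delta_{\mathrm{DT}}^{\mathrm{ind}}}
\newcommand{\DHd}{\Delta_{\mathrm{HU}}^{\mathrm{dist}}}
\newcommand{\DTd}{\Delta_{\mathrm{DT}}^{\mathrm{dist}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
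\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]

\title{The Ridge Objective as a Risk Bound:\\
Short Proofs for Calibrated Digital Twin Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Digital twins built from large language models can help predict human answers
to a question that no human has been asked. The main theorem of Fan, Huang,
Peng, Wang, and Wu justifies this with an oracle inequality for ridge
regression that is trained on the twins and applied to the humans. We give a
shorter proof under the same assumptions. For a suitable penalty, the ridge
objective on the twin data bounds the human prediction error of every
coefficient vector, so the theorem follows by evaluating that objective at one
point. We also give a short proof of their second theorem, on
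distribution-level calibration. It uses only scalar concentration, has an
explicit constant, and removes two hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}
A \emph{digital twin} (DT) is a language model prompted to answer as a given
person would. Its answers may be biased, and yet a population of DTs may
reveal how the answers to different questions are related. The SYN-DIGITS
framework of \citet{fan2026} uses such relations to predict human responses to
a \textbf{target question} from human responses to \textbf{reference
questions}.

\subsection{Problem and Existing Approaches}
The framework comes with two theorems. The main one, \emph{ridge transfer}
\citep[Section~4.2]{fan2026}, concerns individual responses. The second
\citep[Section~5.3]{fan2026} concerns response distributions. Each bounds the
error of a method that minimizes a squared training error plus a quadratic
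penalty. This suggests a question:
\begin{center}
\textit{How much of the error bound can be read directly from the objective?}
\end{center}
The only earlier proofs we know are the original ones, which run as follows.
\begin{enumerate}
\item \textbf{Individual level.} A budget $B$ is placed on the coefficient
norm, and the penalty is defined through an auxiliary least-squares problem
with that budget. The training error and the norm of the ridge solution are
bounded separately, with a special case for a zero penalty, and inserted into
a deterministic certificate. Finally, an infimum over budgets is exchanged
with an infimum over subspaces, with a limiting argument as $B\downarrow0$.
\item \textbf{Distribution level.} The empirical reference loss is compared
with its noiseless version uniformly over all weights. The proof applies
Bernstein's inequality three times to scalars, once to vectors, and twice to
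matrices, and it also uses the bounded-differences inequality.
\end{enumerate}

\subsection{Core Idea and Contributions}
By the triangle inequality, the human error of any coefficient vector $\beta$
is at most
$$
 A+\gamma^{-1}\,(\text{DT training error of }\beta)+H\norm\beta_2
$$
for some $A,\gamma,H$ that do not depend on $\beta$. We take the penalty to be
the squared ratio of the two coefficients, $\lambda=(\gamma H)^2$. The last
two terms are then at most $\sqrt2/\gamma$ times the square root of the ridge
objective. Ridge regression thus minimizes an upper bound on its own error,
and nothing else about the minimizer has to be established. The contributions
are:
\begin{enumerate}
\item \textbf{A short proof of the main theorem
(Theorem~\ref{thm:ridge}).} The proof has no budget, auxiliary optimization
problem, bound on the fitted coefficients, exchange of infima, or case
distinction. Its only outside input is the textbook norm bound for
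sub-Gaussian matrices, which the original proof also uses.
\item \textbf{A scalar proof of the second theorem
(Theorem~\ref{thm:dist}).} We again bound the error by the two terms of the
objective itself. This makes the uniform comparison of losses unnecessary. The
lower bounds on the sample size and on the total DT weight can be dropped.
\end{enumerate}
Section~\ref{sec:related} credits the ideas used here.
Section~\ref{sec:warmup} shows the argument in its simplest case.
Sections~\ref{sec:ind} and~\ref{sec:dist} state the theorems, and
Section~\ref{sec:disc} discusses their scope. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\paragraph{Calibrated digital twins.}
The model, the estimators, and the form of both bounds are due to
\citet{fan2026}. Our inequality \eqref{eq:transfer} is the core of their
Proposition~E.1, and we derive it in one line. Our identity
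\eqref{eq:identity} is the one behind their Proposition~E.2, written for
observed responses instead of their means. The importance-weighted comparator
in Appendix~\ref{app:dist} is theirs as well, with a different normalization.
None of their results is assumed.

\paragraph{Synthetic control with noisy covariates.}
\citet{agarwal2020} analyze out-of-sample prediction by principal component
regression, and \citet{benmichael2021} analyze ridge-augmented synthetic
control. \citet{hirshberg2021} studies regularized least squares with errors
in variables, bounding both the prediction error and the coefficient error
relative to a deterministic limit. The oracle inequality considered here does
not require the coefficients to converge.

\paragraph{Regularization as robustness.}
Reading a penalized residual as a worst-case residual is a classical idea in
robust least squares \citep{elghaoui1997,chandrasekaran1998}; see
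\citet{bertsimas2018} for a general account. Our choice of penalty applies
this idea, with the gap between humans and DTs acting as the perturbation.

\paragraph{Scalar concentration.}
The square-root form of the Chernoff bound goes back to \citet{okamoto1959} in
the binomial case. Controlling an $\ell_1$ deviation by a union bound over
sets of categories is also standard \citep[e.g.,][]{weissman2003}.

\section{Warm-up: Matching the Penalty to the Error}\label{sec:warmup}

\subsection{Problem Setup}
There are $n$ people and $d=m+1$ questions. The first $m\geq1$ are references
and the last, denoted $\star$, is the target. The human and DT responses are
the $n\times d$ matrices
$$
 Y=M+\mathcal E,\qquad \tY=\tM+\tE,
$$
with nonzero mean matrices $M,\tM$ and noise matrices $\mathcal E,\tE$. The
subscripts $\rf$ and $\star$ select the first $m$ columns and the last column.
For a vector $x$ or a matrix $X$ with $n$ rows, write
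$|x|_n=\norm x_2/\sqrt n$ and $|X|_n=\norm X_\op/\sqrt n$.

\begin{problem}[Individual level]
Estimate $M_\star$ from $Y_\rf$ and $\tY$.
\end{problem}

For $\beta\in\R^m$, let $z(\beta)=(\beta^\top,-1)^\top$, and define the
training error and the ridge objective by
$$
 \widehat\tau(\beta)=|\tY z(\beta)|_n,\qquad
 J_\lambda(\beta)=\widehat\tau(\beta)^2+\lambda\norm\beta_2^2.
$$
Let $\widehat\beta_\lambda$ minimize $J_\lambda$; for $\lambda=0$, take the
minimizer of least norm. The prediction $Y_\rf\beta$ has error
\begin{equation}\label{eq:err}
 \Err(\beta):=|Y_\rf\beta-M_\star|_n=|Mz(\beta)+\mathcal E_\rf\beta|_n.
\end{equation}
Its square is the excess risk $\mathcal R^{\mathrm{exc}}(\beta)$ of
\citet{fan2026}.

\subsection{A Case Study: Noiseless Twins}
Suppose that $\tE=0$, that $|\mathcal E_\rf|_n\leq h$, and that
$|Mz|_n\leq\gamma^{-1}|\tM z|_n$ for all $z\in\R^d$. With
$\lambda=(\gamma h)^2$, every $\beta$ satisfies
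$$
 \Err(\beta)\leq\gamma^{-1}\widehat\tau(\beta)+h\norm\beta_2
 \leq\gamma^{-1}\sqrt{2J_\lambda(\beta)}.
$$
If some $\beta^\star$ fits the DTs exactly, then
$J_\lambda(\widehat\beta_\lambda)\leq\lambda\norm{\beta^\star}_2^2$, and hence
$\Err(\widehat\beta_\lambda)\leq\sqrt2\,h\norm{\beta^\star}_2$. The general
proof is the same computation with one more quantity, which collects the DT
noise and the mismatch between the two systems.

\section{Individual-level Calibration}\label{sec:ind}

\subsection{Model}
Let $\mathcal L$ be the $\sigma$-field generated by the latent descriptions of
the people, the DTs, and the questions. The matrices $M$ and $\tM$ are
$\mathcal L$-measurable. The assumption of \citet{fan2026} on the responses
takes the following form.

\begin{assumption}[Noise]\label{asm:noise}
Given $\mathcal L$, the entries of $\mathcal E$ are independent and centered,
with sub-Gaussian norm at most $\sigma_{HU}$. Also
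$\tE=S^{-1}\sum_{s=1}^S\tE^{(s)}$, where, given $\mathcal L$, the $ndS$ entries
of $\tE^{(1)},\ldots,\tE^{(S)}$ are independent and centered, with
sub-Gaussian norm at most $\sigma_{DT}$. The dependence between $\mathcal E$
and $\tE$ is arbitrary.
\end{assumption}

For $\alpha\in(0,1)$, the two noise radii are
$$
 \xi_{HU}=\sigma_{HU}\Bigl(1+\sqrt{\tfrac mn}
   +\sqrt{\tfrac{\log(4/\alpha)}n}\Bigr),\qquad
 \xi_{DT,S}=\frac{\sigma_{DT}}{\sqrt S}\Bigl(1+\sqrt{\tfrac{m+1}n}
   +\sqrt{\tfrac{\log(4/\alpha)}n}\Bigr).
$$

\subsection{Theoretical Analysis}

\paragraph{Candidate subspaces.}
For a nonzero subspace $\V\subseteq\R^d$ with orthogonal projector $P_\V$, put
$$
 \gamma_\V=\min_{v\in\V,\ \norm v_2=1}\frac{\norm{\tM v}_2}{\norm M_\op},
 \qquad
 \DHi(\V)=|M-MP_\V|_n,\qquad
 \DTi(\V)=|\tM-\tM P_\V|_n.
$$
The admissible family $\mathfrak V$ consists of those $\V$ with $\gamma_\V>0$
and $e_\star\notin\V$. It is nonempty, since it contains every line through
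the origin other than $\R e_\star$ on which $\tM$ does not vanish. For
$\V\in\mathfrak V$, let $\beta_\V$ be the vector of least norm with
$z(\beta_\V)\perp\V$. By Cauchy--Schwarz,
\begin{equation}\label{eq:betaV}
 z(\beta_\V)=-\frac{(I-P_\V)e_\star}{\norm{(I-P_\V)e_\star}_2^2}.
\end{equation}

\paragraph{Excess risk bound.}
The following is the main theorem of \citet{fan2026}. We prove it in
Appendix~\ref{app:ridge}.

\begin{theorem}[Ridge transfer]\label{thm:ridge}
Let Assumption~\ref{asm:noise} hold, let $\alpha\in(0,1)$, and put
$$
 F(\V)=(1+\norm{\beta_\V}_2)
 \Bigl\{\DHi(\V)+\frac{\DTi(\V)+\xi_{DT,S}}{\gamma_\V}\Bigr\}
 +\norm{\beta_\V}_2\,\xi_{HU}.
$$
For each $\eta>0$ there is an $\mathcal L$-measurable $\lambda_\eta\geq0$ such
that, with probability at least $1-\alpha$ given $\mathcal L$,
\begin{equation}\label{eq:main}
 \Err(\widehat\beta_{\lambda_\eta})
 \leq 3C_0\inf_{\V\in\mathfrak V}F(\V)+\eta.
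\end{equation}
Here $C_0\geq1$ is the absolute constant in the noise bound \eqref{eq:noise}.
\end{theorem}

\paragraph{Scale of the penalty.}
For a nearly optimal $\V$, the proof takes
$$
 \sqrt{\lambda_\eta}\asymp
 \DTi(\V)+\xi_{DT,S}+\gamma_\V\bigl\{\DHi(\V)+\xi_{HU}\bigr\}.
$$
This is the sum of the perturbations in the two systems, with $\gamma_\V$
converting the human scale to the DT scale. The original penalty is different:
it divides a squared residual by a squared coefficient budget. Our formula
does not involve $\beta_\V$, and the proof never divides by $\lambda$. This is
why $\beta_\V=0$ and $\lambda=0$ need no separate treatment.

\begin{remark}[Removing the slack]
The bound also holds with $\eta=0$. The penalties $\lambda_{1/k}$ from the
proof form a bounded sequence, because $\gamma_\V\leq\norm\tM_\op/\norm M_\op$
and the selected subspaces have bounded $F$. They all satisfy \eqref{eq:main}
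on the single event \eqref{eq:noise}. By the singular value decomposition,
$\lambda\mapsto\widehat\beta_\lambda$ is continuous on $[0,\infty)$. Hence
$\lambda_0=\liminf_k\lambda_{1/k}$ works.
\end{remark}

\section{Distribution-level Calibration}\label{sec:dist}

\subsection{Setup}
Now the questions are fixed and each has $K\geq2$ possible answers. The human
answer distributions are probability vectors $P_1,\ldots,P_m,P_\star\in\R^K$.
A DT of type $\tu$ answers question $j$ according to a probability vector
$q_j(\tu)$.

\begin{assumption}[Sampling]\label{asm:sampling}
The types $\tu_1,\ldots,\tu_n$ are i.i.d.\ copies of $\tu\sim Q_{DT}$. Given
the types, the answers $\tY_{ij}^{(s)}\in\{e_1,\ldots,e_K\}$, for $i\leq n$,
$j\leq d$, $s\leq S$, are independent with means $q_j(\tu_i)$. We observe
$\tY_{ij}=S^{-1}\sum_s\tY_{ij}^{(s)}$.
\end{assumption}

\begin{problem}[Distribution level]
Estimate $P_\star$ from $P_1,\ldots,P_m$ and all the $\tY_{ij}$.
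\end{problem}

Errors are measured in a norm $\norm\cdot_D$ on the vectors in $\R^K$ whose
coordinates sum to zero. Let $\rho_D>0$ be the least constant with
$\norm x_D\leq\rho_D\norm x_1$ for all such vectors.

\subsection{Algorithm}
Let $\Theta$ be the set of $(w,\pi)\in\R_+^n\times\R_+^K$ with
$\one^\top w+\one^\top\pi=1$. Define
$$
 \widehat P_j(w,\pi)=\sum_{i=1}^nw_i\tY_{ij}+\pi,\qquad
 \widehat\tau_\rf(w,\pi)^2
 =\frac1m\sum_{j=1}^m\norm{P_j-\widehat P_j(w,\pi)}_D^2.
$$
Using only the reference data, the method of \citet{fan2026} selects
\begin{equation}\label{eq:alg}
 (\widehat w,\widehat\pi)\in\argmin_{(w,\pi)\in\Theta}
 \bigl\{\widehat\tau_\rf(w,\pi)^2+\lambda\norm w_2^2\bigr\}.
\end{equation}
It then reports
$\widehat P_{\star,\lambda}=\widehat P_\star(\widehat w,\widehat\pi)$.

\subsection{Theoretical Analysis}

\paragraph{Defects and noise level.}
For $c\in\mathcal C_{\mathrm{aff}}=\{c\in\R^m:\one^\top c=1\}$, put
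$$
 \DHd(c)=\Bigl\|\sum_{j=1}^mc_jP_j-P_\star\Bigr\|_D,\qquad
 \DTd(c)=\Bigl(\E\Bigl\|\sum_{j=1}^mc_jq_j(\tu)-q_\star(\tu)\Bigr\|_D^2
 \Bigr)^{1/2}.
$$
Also let $\Sigma_j=\E[\diag(q_j(\tu))-q_j(\tu)q_j(\tu)^\top]$ and
$\sigma_\rf^2=\max_{j\leq m}\norm{\Sigma_j}_\op$.

\begin{assumption}[Reachability]\label{asm:reach}
There are $\bar a\geq1$, $\tau_\rf\geq0$, a measurable function $a$ with
values in $[0,\bar a]$, and $\pi^\circ\in\R_+^K$ such that
$\E a(\tu)+\one^\top\pi^\circ=1$ and the vectors
$P_j^\circ=\E[a(\tu)q_j(\tu)]+\pi^\circ$ satisfy
$m^{-1}\sum_{j=1}^m\norm{P_j-P_j^\circ}_D^2\leq\tau_\rf^2$.
\end{assumption}

\paragraph{Error bound.}
The next theorem is proved in Appendix~\ref{app:dist}.

\begin{theorem}[Distribution-level transfer]\label{thm:dist}
Let Assumptions~\ref{asm:sampling} and~\ref{asm:reach} hold, and let
$\delta\in(0,1)$. Put
$$
 \epsilon=\sqrt{\frac{\log(8m2^K/\delta)}n},\qquad
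 \lambda^\circ=\frac n{\bar a}
 \bigl(\tau_\rf+9\rho_D\sqrt{\bar a}\,\epsilon\bigr)^2,
$$
$$
 G(c)=\sqrt m\norm c_2\,\tau_\rf+\DHd(c)
 +\sqrt{\bar a}\Bigl\{\DTd(c)
 +\rho_D\sqrt K\norm c_2\frac{\sigma_\rf}{\sqrt S}
 +\sqrt m\norm c_2\,\rho_D\epsilon\Bigr\}.
$$
For every $n\geq1$, with probability at least $1-\delta$,
$$
 \norm{P_\star-\widehat P_{\star,\lambda^\circ}}_D
 \leq26\inf_{c\in\mathcal C_{\mathrm{aff}}}G(c).
$$
\end{theorem}

\paragraph{Discussion.}
\citet{fan2026} assume in addition that $\E a(\tu)\geq s_0>0$ and
$n\gtrsim(\bar a/s_0)\log(42/\delta)$. Their bound consists of the same five
terms, up to a constant that depends on $\bar a$ and $s_0$ (see their
Appendix~E.4), except that $\rho_D\epsilon$ is replaced by
$$
 \varepsilon_n(\delta)=\rho_D\sqrt K
 \Bigl\{\sqrt{\tfrac{\log(56mK/\delta)}n}+\tfrac{\log(56mK/\delta)}n\Bigr\}.
$$
Since $\log(8m2^K/\delta)\leq K\log(16m/\delta)$, we have
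$\rho_D\epsilon\leq\varepsilon_n(\delta)$. Theorem~\ref{thm:dist} therefore
implies their theorem, with constant $26\sqrt{\bar a}$.

\section{Discussion}\label{sec:disc}

\paragraph{Summary.}
Both guarantees follow from bounding the error by the quantities that the
algorithm minimizes. At the individual level, the right penalty reduces the
analysis to one comparison of objective values. At the distribution level,
keeping the empirical loss means that the reference noise enters the transfer
step through one fixed combination of questions, so scalar bounds suffice.

\paragraph{Limitations and future directions.}
As in the original theorems, the penalties depend on unknown population
quantities. The results do not cover the cross-validated penalties used in the
experiments of \citet{fan2026}. A guarantee for that procedure would be a
natural next step.

\appendix

\section{Proofs}\label{app:proofs}

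\subsection{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

\paragraph{Step 1: The noise event.}
We use two standard facts, in which $C$ is an absolute constant
\citep[Proposition~2.6.1 and Theorem~4.4.5]{vershynin2018}. An average of $S$
independent centered variables with sub-Gaussian norm at most $\sigma$ has
sub-Gaussian norm at most $C\sigma/\sqrt S$. An $n\times k$ matrix of
independent centered entries with sub-Gaussian norm at most $\sigma$ has
operator norm at most $C\sigma(\sqrt n+\sqrt k+u)$ with probability at least
$1-2e^{-u^2}$. Take $u^2=\log(4/\alpha)$. For an absolute constant $C_0\geq1$,
with probability at least $1-\alpha$ given $\mathcal L$,
\begin{equation}\label{eq:noise}
 |\mathcal E_\rf|_n\leq h:=C_0\xi_{HU}
 \qquad\text{and}\qquad
 |\tE|_n\leq g:=C_0\xi_{DT,S}.
\end{equation}
We work on this event.

\paragraph{Step 2: The objective bounds the error.}
Fix $\V\in\mathfrak V$, write $P=P_\V$, $\gamma=\gamma_\V$,
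$B=\norm{\beta_\V}_2$, and set
$$
 A=\DHi(\V)+\frac{\DTi(\V)+g}\gamma,\qquad
 \lambda=\lambda(\V)=\gamma^2(A+h)^2.
$$
The definition of $\gamma$ gives $|MPz|_n\leq\gamma^{-1}|\tM Pz|_n$ for all
$z\in\R^d$, and \eqref{eq:noise} gives $|\tY-\tM P|_n\leq\DTi(\V)+g$. Hence
\begin{equation}\label{eq:transfer}
 |Mz|_n\leq\gamma^{-1}|\tM Pz|_n+\DHi(\V)\norm z_2
 \leq\gamma^{-1}|\tY z|_n+A\norm z_2.
\end{equation}
Insert this in \eqref{eq:err} and use
$\norm{z(\beta)}_2\leq1+\norm\beta_2$. For every $\beta\in\R^m$,
\begin{equation}\label{eq:major}
 \Err(\beta)\leq A+\gamma^{-1}\widehat\tau(\beta)+(A+h)\norm\beta_2
 \leq A+\gamma^{-1}\sqrt{2J_\lambda(\beta)}.
\end{equation}
The right side is smallest at $\widehat\beta_\lambda$, so its value at
$\beta_\V$ bounds $\Err(\widehat\beta_\lambda)$. Since $Pz(\beta_\V)=0$, we
have $\widehat\tau(\beta_\V)=|(\tY-\tM P)z(\beta_\V)|_n\leq\gamma A(1+B)$.
Using $\sqrt{x^2+y^2}\leq x+y$ for $x,y\geq0$, we obtain
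\begin{equation}\label{eq:final}
 \Err(\widehat\beta_\lambda)
 \leq A+\sqrt2\,\{A(1+B)+(A+h)B\}
 \leq3\{(1+B)A+Bh\}\leq3C_0F(\V).
\end{equation}
Thus \eqref{eq:main} holds with $\lambda_\eta=\lambda(\V)$ for any admissible
$\V$ with $F(\V)<\inf_{\mathfrak V}F+\eta/(3C_0)$.

\paragraph{Measurability.}
Admissibility is an open condition on $P_\V$, and $F$ is continuous on
$\mathfrak V$ by \eqref{eq:betaV}. The infimum is therefore unchanged if it is
restricted to the countable dense family of subspaces with a rational basis.
Taking the first suitable $\V$ in a fixed enumeration of this family makes
$\lambda_\eta$ an $\mathcal L$-measurable function. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

We need two scalar inequalities. The first is Theorem~2 of
\citet{hoeffding1963}: if $X_i$ are independent, centered, and confined to
intervals of lengths $w_i$, then $|\sum_iX_i|\leq\norm w_2\sqrt{t/2}$ with
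probability at least $1-2e^{-t}$. The second is the square-root Chernoff
bound, whose short proof we include.

\begin{lemma}\label{lem:sqrt}
Let $X_1,\ldots,X_n\in[0,b]$ be i.i.d., with average $\overline X$, and let
$t>0$. With probability at least $1-2e^{-t}$,
$$
 \bigl|\overline X^{1/2}-(\E X_1)^{1/2}\bigr|\leq\sqrt{bt/n}.
$$
\end{lemma}

\begin{proof}
Scale so that $b=1$. Put $N=\sum_iX_i$ and $u=\sqrt{\E N}$; we may assume
$u>0$. For $\theta>0$, convexity gives $\theta^{X_i}\leq1+(\theta-1)X_i$, so
$\E\theta^N\leq e^{(\theta-1)u^2}$. Let $v>0$ and $\theta=v/u$. Markov's
inequality bounds $\mathbb P(N\geq v^2)$ when $v>u$, and
$\mathbb P(N\leq v^2)$ when $v<u$, by
$$
 \exp\{(\theta-1)u^2-v^2\log\theta\}\leq\exp\{-(u-v)^2\},
$$
where we used $\log\theta\geq1-1/\theta$. Take $v=u\pm\sqrt t$. If
$u\leq\sqrt t$, the lower deviation is impossible.
\end{proof}

Write $\rho=\rho_D$, $t=n\epsilon^2=\log(8m2^K/\delta)$, and
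$\omega=\sqrt{\bar a}\,\epsilon$. Every $c\in\mathcal C_{\mathrm{aff}}$ has
$\sqrt m\norm c_2\geq\norm c_1\geq1$, so $\inf G\geq\rho\omega>0$. The error
never exceeds $2\rho$, so we may assume $\omega\leq1/6$. Since $15\sqrt3<26$,
we can fix a deterministic $c$ with $15\sqrt3\,G(c)\leq26\inf G$. Put
$\ell=\sqrt m\norm c_2$.

For $x\in\R^K$ and $I\subseteq[K]$, let $x(I)=\sum_{k\in I}x_k$, so that
$\norm x_1\leq2\max_I|x(I)|$. The steps below apply the two scalar
inequalities $m2^K+1+2^K+2^K\leq4m2^K$ times in total. With probability at
least $1-\delta$, all of these applications succeed.

\paragraph{Step 1: A comparator.}
Let $a_i=a(\tu_i)$, and put
$$
 U_j=\frac1n\sum_ia_i\tY_{ij}+\pi^\circ,\qquad
 T=\frac1n\sum_ia_i+\one^\top\pi^\circ=\norm{U_j}_1.
$$
The variables $a_i\tY_{ij}(I)$ lie in $[0,\bar a]$ and have mean at most one.
For all $j\leq m$ and $I\subseteq[K]$, Lemma~\ref{lem:sqrt} therefore gives
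$$
 |U_j(I)-P_j^\circ(I)|\leq\omega(2+\omega)\leq3\omega.
$$
Taking $I=[K]$ shows that $|T-1|\leq3\omega\leq1/2$. The weights
$w_i=a_i/(nT)$ and $\pi=\pi^\circ/T$ belong to $\Theta$ and have
$\widehat P_j(w,\pi)=U_j/T$. Moreover,
$$
 n\norm w_2^2\leq\bar a/T\leq2\bar a,\qquad
 \norm{U_j/T-P_j^\circ}_1\leq|1-T|+\norm{U_j-P_j^\circ}_1\leq9\omega.
$$
By Assumption~\ref{asm:reach},
$\widehat\tau_\rf(w,\pi)\leq r:=\tau_\rf+9\rho\omega$. Since
$\lambda^\circ=nr^2/\bar a$, the minimum in \eqref{eq:alg} is at most $3r^2$.
Consequently,
\begin{equation}\label{eq:fit}
 \widehat\tau_\rf(\widehat w,\widehat\pi)\leq\sqrt3\,r,\qquad
 \sqrt n\norm{\widehat w}_2\leq\sqrt{3\bar a}.
\end{equation}

\paragraph{Step 2: Transfer to the target.}
Abbreviate $\widehat P_j=\widehat P_j(\widehat w,\widehat\pi)$, and define
$$
 E_{ij}=\tY_{ij}-q_j(\tu_i),\qquad
 R_i=\sum_{j=1}^mc_jq_j(\tu_i)-q_\star(\tu_i),\qquad
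 Z_i=\sum_{j=1}^mc_jE_{ij}.
$$
Because $\one^\top c=1$, the vector $\widehat\pi$ cancels from
$\sum_jc_j\widehat P_j-\widehat P_\star$. Therefore
\begin{equation}\label{eq:identity}
 P_\star-\widehat P_\star
 =\Bigl(P_\star-\sum_{j=1}^mc_jP_j\Bigr)+\sum_{j=1}^mc_j(P_j-\widehat P_j)
 +\sum_i\widehat w_iR_i+\sum_i\widehat w_iZ_i-\sum_i\widehat w_iE_{i\star}.
\end{equation}
Each of the five terms has coordinates summing to zero. The first has norm
$\DHd(c)$. By Cauchy--Schwarz and \eqref{eq:fit}, the second has norm at most
$\sqrt3\,\ell r$.

For the third term, note that $\norm{R_i}_D\leq2\rho\ell$. Cauchy--Schwarz,
\eqref{eq:fit}, and Lemma~\ref{lem:sqrt} applied to $\norm{R_i}_D^2$ give
$$
 \Bigl\|\sum_i\widehat w_iR_i\Bigr\|_D
 \leq\sqrt{3\bar a}\Bigl(\frac1n\sum_i\norm{R_i}_D^2\Bigr)^{1/2}
 \leq\sqrt{3\bar a}\,\bigl\{\DTd(c)+2\rho\ell\epsilon\bigr\}.
$$

For the fourth term, $|Z_i(I)|\leq\norm c_1\leq\ell$. Given $\tu_i$, the
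vectors $E_{ij}$ are independent and centered, so
$$
 \E[Z_i(I)^2]=\frac1S\sum_{j=1}^mc_j^2\,\one_I^\top\Sigma_j\one_I
 \leq\frac{K\sigma_\rf^2\norm c_2^2}S,
$$
where $\one_I$ is the indicator vector of $I$. Applying
Lemma~\ref{lem:sqrt} to $Z_i(I)^2$ for each $I$, we get in the same way
$$
 \Bigl\|\sum_i\widehat w_iZ_i\Bigr\|_D
 \leq2\rho\sqrt{3\bar a}\max_I\Bigl(\frac1n\sum_iZ_i(I)^2\Bigr)^{1/2}
 \leq2\rho\sqrt{3\bar a}
 \Bigl\{\sqrt K\norm c_2\frac{\sigma_\rf}{\sqrt S}+\ell\epsilon\Bigr\}.
$$
In these two bounds the lemma is applied to variables that do not involve
$\widehat w$, so the dependence of $\widehat w$ on the reference data is
harmless.

For the last term, condition on the types and the reference answers. This
fixes $\widehat w$, and the variables $\widehat w_iE_{i\star}(I)$ are then
independent, centered, and confined to intervals of lengths $\widehat w_i$.
Hoeffding's inequality for each $I$, followed by \eqref{eq:fit} and
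$\ell\geq1$, gives
$$
 \Bigl\|\sum_i\widehat w_iE_{i\star}\Bigr\|_D
 \leq2\rho\norm{\widehat w}_2\sqrt t\leq2\rho\sqrt{3\bar a}\,\ell\epsilon.
$$

Adding the five bounds yields
\begin{align*}
 \norm{P_\star-\widehat P_\star}_D
 &\leq\sqrt3\,\ell\tau_\rf+\DHd(c)
 +\sqrt{3\bar a}\Bigl\{\DTd(c)
 +2\rho\sqrt K\norm c_2\frac{\sigma_\rf}{\sqrt S}+15\rho\ell\epsilon\Bigr\}\\
 &\leq15\sqrt3\,G(c).
\end{align*}
By the choice of $c$, this is at most $26\inf G$. \qed

\end{document}
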